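\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{{\bf Proof:}}{~$\dashv$\par}
\def\N{\mathbb{N}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\LIK{\mathbf{LIK}}
\def\IPL{\mathbf{IPL}}
\def\Log{\mathtt{Log}}
\def\Suc{\mathtt{Suc}}
\def\Step{\mathtt{Step}}
\def\pr{\mathtt{pr}}
\def\sem#1{[\![#1]\!]}
\begin{document}
\title{The intuitionistic modal logic of continuous transitive relations is decidable on the plane and $\Pi^1_1$-complete on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We interpret the language of $\LIK4$ by transitive, compact-valued, continuous relations on topological spaces.
We show that the logic of a Euclidean space, or of a connected compact polyhedron, is the decidable logic $\LIK4+\square\lozenge\top$ in dimension at least $2$ and is $\Pi^1_1$-complete in dimension $1$.
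\end{abstract}

{\bf Keywords:} Intuitionistic modal logics. Topological semantics. Continuous relations. Completeness. Undecidability.

\section{Introduction}

This note shows that the intuitionistic modal logic of continuous transitive relations depends sharply on the dimension of the underlying space.

Balbiani, Gencer and Tinchev~\cite{BGT} have proved that $\LIK4$ is the logic of the finite transitive frames that are forward confluent and downward confluent.
In the topology of upward closed sets, these two conditions say exactly that the accessibility relation is lower semicontinuous and upper semicontinuous.
Intuitionistic Propositional Logic ($\IPL$) is the logic of $\R^n$ for every $n\geq1$~\cite{MT,Tarski}.
Is $\LIK4$, likewise, the logic of the transitive relations on $\R^n$ that are {\em continuous}, i.e.\ compact-valued and semicontinuous in both senses?
We have not found this question in the literature.
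The answer is as follows.
\begin{itemize}
\item For each $n\geq2$, $\LIK4$ is the logic of the class of nonempty open subsets of $\R^n$ (Proposition~\ref{p:open}).
\item Every Euclidean space and every connected compact polyhedron of dimension at least $2$ has the decidable logic $\LIK4+\square\lozenge\top$ (Proposition~\ref{p:thick}). The extra axiom comes from connectedness.
\item The logic of $\R$, and the logic of each connected compact polyhedron of dimension $1$, is $\Pi^1_1$-complete and so has no recursive axiomatization (Proposition~\ref{p:graph}).
\end{itemize}

Sections~\ref{s:spaces} and~\ref{s:machines} describe the spaces and the machines that we need.
Sections~\ref{s:syntax} and~\ref{s:semantics} give the syntax and the semantics.
In Sections~\ref{s:dendrites} and~\ref{s:retractions}, we carry finite countermodels to spaces containing a disc.
In Sections~\ref{s:counting}--\ref{s:upper}, we deal with dimension $1$.
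The three propositions are proved in Section~\ref{s:results}.

\section{Some notations}

As in~\cite{BGT}, we write $(n)$ for $\{1,\ldots,n\}$.

Given a binary relation $R$ on a set $X$, a point $x\in X$ and a set $U\subseteq X$, we put $R(x)=\{y:xRy\}$, $R(U)=\bigcup_{x\in U}R(x)$ and
$$\square U=\{x\in X:R(x)\subseteq U\},\qquad\lozenge U=\{x\in X:R(x)\cap U\neq\emptyset\}.$$

The closure of a subset $U$ of a topological space is written $\overline U$.
A {\em retraction} of a space onto a subspace is a continuous map onto that subspace which fixes each of its points.
A {\em compact polyhedron} is the geometric realization of a finite simplicial complex.

\section{Dendrites and graphs}\label{s:spaces}

A {\em dendrite} is a nonempty, compact, connected and locally connected metrizable space containing no simple closed curve.
The following facts are classical.
See~\cite[Chapter~X]{Nadler} for the first three and~\cite{Borsuk} for the last.

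\begin{lemma}\label{l:facts}
\begin{enumerate}
\item The inverse limit of a sequence of dendrites, under continuous surjections with connected fibres, is a dendrite.
\item A nonempty closed connected subset of a dendrite is a dendrite.
\item Every dendrite embeds in the closed disc.
\item A continuous map from a closed subset of a metrizable space into a dendrite extends continuously to the whole space.
\end{enumerate}
\end{lemma}

We call a space {\em thick} if it is connected, locally connected, separable and metrizable, and contains a homeomorphic copy of the closed disc.
Euclidean spaces and connected compact polyhedra of dimension at least $2$ are thick.

By a {\em graph}, we mean either $\R$ or a connected compact polyhedron of dimension $1$.
A graph is the disjoint union of finitely many points, its {\em vertices}, and finitely many open subsets homeomorphic to $\R$, its {\em edges}.
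Each of its points has arbitrarily small compact connected neighbourhoods.

\begin{lemma}\label{l:pigeon}
For every graph $X$, there is $N\geq2$ with the following property: among any $N$ distinct points of a connected set $C\subseteq X$, two are the ends of a compact interval that lies in an edge and is included in $C$.
\end{lemma}
\begin{proof}
Let $N$ exceed the number of vertices plus twice the number of edges.
Then some edge contains three of the points, say $u<u'<u''$.
Suppose that there are $s\in(u,u')\setminus C$ and $t\in(u',u'')\setminus C$.
The set $C\cap(s,t)=C\cap[s,t]$ is open and closed in $C$, contains $u'$ and omits $u$.
This is impossible.
Hence $[u,u']\subseteq C$ or $[u',u'']\subseteq C$.
\end{proof}

\section{Counter machines}\label{s:machines}

A {\em machine} with $k$ counters has a finite set $Q$ of states and finitely many {\em transitions}.
Each transition goes from a state to a {\em different} state.
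It increments one counter, decrements one counter, tests that one counter is $0$, or does nothing.
A {\em configuration} is a tuple $(q,v_1,\ldots,v_k)\in Q\times\N^k$.
We write $\gamma\vdash\gamma'$ when a transition leads from $\gamma$ to $\gamma'$.
A counter with value $0$ cannot be decremented.

Let $\Theta$ be a nonempty computable tree of finite sequences of natural numbers.
Number the finite sequences by a computable bijection, the empty sequence receiving $0$.
Let $\varphi$ be the partial function that sends the number of each non-root node of $\Theta$ to the number of its parent.
Thus $\Theta$ has an infinite branch if and only if there are $n_0=0,n_1,n_2,\ldots$ such that $\varphi(n_{h+1})=n_h$ for all $h$.

The machine $M_\Theta$ has $k\geq4$ counters and, among others, pairwise distinct states $q_*,z_1,\ldots,z_k$.
It executes the program below, in which these states occur only where they are mentioned.
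To {\em transfer $i$ to $j$} is to repeat ``decrement counter $i$, then increment counter $j$'' until counter $i$ is tested to be $0$.
\begin{enumerate}
\item In state $q_*$, decrement counter $1$.
\item For $i=2,4,5,\ldots,k$ in turn, test that counter $i$ is $0$ and pass through $z_i$.
\item Transfer $1$ to $2$, pass through $z_1$, and transfer $2$ to $1$.
\item Transfer $3$ to $4$, pass through $z_3$, and transfer $4$ to $3$.
\item Replace the value $n$ of counter $3$ by $\varphi(n)$ and return to $q_*$.
\end{enumerate}
The machine blocks if an action in steps~1 and~2 is impossible.
Step~5 is a deterministic subroutine that does not touch counters $1$ and $2$.
When started with counters $4,\ldots,k$ at $0$, it returns if and only if $\varphi(n)$ is defined, and it then leaves these counters at $0$.
Such a subroutine can be computed from an algorithm for $\Theta$~\cite{Minsky}.

Every configuration of $M_\Theta$ has at most one successor, and $\gamma_*=(q_*,0,\ldots,0)$ has none.
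A {\em round} is a run from one visit of $q_*$ to the next.
There is a round from $(q_*,h+1,0,n,0,\ldots,0)$ to $(q_*,h,0,\varphi(n),0,\ldots,0)$ whenever $h\in\N$ and $\varphi(n)$ is defined, and there are no other rounds.

The {\em weight} of $\gamma=(q,v_1,\ldots,v_k)$ is $\mu(\gamma)=\max(v_1,v_2)$.
A {\em divergent walk} is a sequence $(\gamma_j)_{j\in\N}$ of configurations such that $\gamma_0=\gamma_*$, the weights $\mu(\gamma_j)$ tend to infinity, and for each $j$ we have $\gamma_j=\gamma_{j+1}$, $\gamma_j\vdash\gamma_{j+1}$ or $\gamma_{j+1}\vdash\gamma_j$.

\begin{lemma}\label{l:branchwalk}
If $\Theta$ has an infinite branch, then there is a divergent walk such that $\gamma_{j+1}\vdash\gamma_j$ for all $j$ and in which each state $z_i$ occurs infinitely often, always with counter $i$ at $0$.
\end{lemma}
\begin{proof}
Take $n_0,n_1,\ldots$ as above.
For $h=0,1,\ldots$, list backwards the round that starts from $(q_*,h+1,0,n_{h+1},0,\ldots,0)$.
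This round visits every $z_i$, with counter $i$ at $0$, and satisfies $v_1+v_2\geq h-1$ throughout.
\end{proof}

\begin{lemma}\label{l:walkbranch}
If there is a divergent walk, then $\Theta$ has an infinite branch.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the set of configurations whose run reaches $\gamma_*$.
Since successors are unique and $\gamma_*$ has none, $\gamma\vdash\gamma'$ implies that $\gamma\in\Gamma$ if and only if $\gamma'\in\Gamma$.
Hence the walk stays in $\Gamma$.

Let $\gamma\in\Gamma$.
Read backwards, the configurations with state $q_*$ in the run from $\gamma$ are $(q_*,h,0,n_h,0,\ldots,0)$ for $h=0,\ldots,\ell$, where $n_0=0$ and $\varphi(n_{h+1})=n_h$ for $h<\ell$.
Call $(n_0,\ldots,n_\ell)$ the {\em record} of $\gamma$.
Before this run first visits $q_*$, counters $1$ and $2$ change only in step~3, where each decrement is followed by an increment.
Hence $\mu(\gamma)\leq\ell$.

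Along the walk, the lengths of the records therefore tend to infinity.
Of two consecutive records, one is a prefix of the other.
Consequently, for each $h$, the entry $n_h$ is eventually defined and constant.
The limit values give an infinite branch.
\end{proof}

The use of determinism to control steps taken in both directions goes back to Post~\cite{Post}.

\section{Syntax and axiomatization}\label{s:syntax}

Formulas are built from a countably infinite set of atoms with $\rightarrow$, $\top$, $\bot$, $\wedge$, $\vee$, $\square$ and $\lozenge$.
The connectives $\neg$ and $\leftrightarrow$ are the usual abbreviations, and the empty disjunction is $\bot$.

The logic $\LIK4$ comes from~\cite{BGGO}.
In the presentation of~\cite{BGT}, it is generated, under uniform substitution, by the axioms and rules of $\IPL$, the rules $\frac{p\rightarrow q}{\square p\rightarrow\square q}$ and $\frac{p\rightarrow q}{\lozenge p\rightarrow\lozenge q}$, and the axioms
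$$\begin{array}{ll}
\square p\wedge\square q\rightarrow\square(p\wedge q),&\lozenge(p\vee q)\rightarrow\lozenge p\vee\lozenge q,\\
\square\top,&\neg\lozenge\bot,\\
\square p\rightarrow\square\square p,&\lozenge\lozenge p\rightarrow\lozenge p,\\
\square(p\vee q)\rightarrow\lozenge p\vee\square q,\quad&\lozenge(p\rightarrow q)\rightarrow(\square p\rightarrow\lozenge q).
\end{array}$$
Adding the axiom $\square\lozenge\top$ gives the logic $\LIK4+\square\lozenge\top$.

\section{Topological semantics}\label{s:semantics}

A binary relation $R$ on a topological space $X$ is {\em continuous} if
\begin{itemize}
\item $R(x)$ is compact, possibly empty, for every $x\in X$,
\item $\lozenge U$ is open for every open $U$ ({\em lower semicontinuity}),
\item $\square U$ is open for every open $U$ ({\em upper semicontinuity}).
\end{itemize}
A {\em frame} is a pair $(X,R)$ where $X$ is a nonempty space and $R$ is a continuous transitive relation on $X$.

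A {\em model} is a frame with a {\em valuation}, which assigns an open set $\sem p$ to each atom $p$.
The open set $\sem A$ is defined by reading $\top$, $\bot$, $\wedge$, $\vee$ as $X$, $\emptyset$, $\cap$, $\cup$ and by putting
$$\sem{A\rightarrow B}=\mathrm{int}\big((X\setminus\sem A)\cup\sem B\big),\qquad\sem{\square A}=\square\sem A,\qquad\sem{\lozenge A}=\lozenge\sem A.$$
We say that $A$ {\em holds} at the points of $\sem A$ and {\em fails} at the other points.
Notice that $A\rightarrow B$ holds throughout an open set $O$ if and only if $\sem A\cap O\subseteq\sem B$.

A formula is {\em valid} in a frame if it holds at every point under every valuation.
The {\em logic of a space $X$}, written $\Log(X)$, is the set of formulas valid in all frames $(X,R)$.

This notion of continuity is the usual one for set-valued maps~\cite{Berge}.
On compact Hausdorff spaces, the operators that continuous relations induce on open sets have been studied by G.~Bezhanishvili, N.~Bezhanishvili and Harding~\cite{BBH}.
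Davoren~\cite{Davoren} has used semicontinuous relations to interpret Fischer Servi's logic.
Aguilera, Fern\'andez-Duque and Pacheco~\cite{AFP} interpret the modalities by further topologies.
They obtain completeness with respect to Alexandroff models for the logic of transitive, forward and downward confluent frames, which they call $\mathsf{K4I}$.
Here, by contrast, the underlying space is prescribed.

We give each finite partially ordered set $(W,\leq)$ the topology of its upward closed subsets.
A relation $R$ on $W$ is {\em forward confluent} if, whenever $s\leq t$ and $sRu$, there is $v\geq u$ with $tRv$.
It is {\em downward confluent} if, whenever $s\leq t$ and $tRu$, there is $v\leq u$ with $sRv$.

\begin{lemma}\label{l:confluence}
A relation on a finite partially ordered set is continuous if and only if it is forward confluent and downward confluent.
\end{lemma}
\begin{proof}
For upward closed $U$, forward confluence makes $\lozenge U$ upward closed and downward confluence makes $\square U$ upward closed.
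For the converses, consider $\lozenge\{v:u\leq v\}$ and $\square\{v:v\not\leq u\}$.
\end{proof}

By a {\em finite frame}, we always mean a frame on a finite partially ordered set.
In view of Lemma~\ref{l:confluence}, Propositions~1 and~2 of~\cite{BGT} give the following result.\footnote{The frames of~\cite{BGT} are preordered. However, the preorder of the finite countermodel built there is generated by a relation that strictly increases heights, so it is a partial order.}

\begin{lemma}\label{l:fmp}
Every formula outside $\LIK4$ fails in a model on a finite frame.
Moreover, $\LIK4$ is decidable.
\end{lemma}

\begin{lemma}[Soundness]\label{l:sound}
For every nonempty space $X$, we have $\LIK4\subseteq\Log(X)$.
If $X$ is connected, then the values of a continuous relation on $X$ are all empty or all nonempty, and $\LIK4+\square\lozenge\top\subseteq\Log(X)$.
\end{lemma}
\begin{proof}
The open sets form a Heyting algebra on which $\square$ preserves finite intersections and $\lozenge$ preserves finite unions.
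Transitivity gives $\square U\subseteq\square\square U$ and $\lozenge\lozenge U\subseteq\lozenge U$.
If $R(x)\subseteq U\cup U'$, then $R(x)$ meets $U$ or is included in $U'$.
If $R(x)$ meets $\sem{p\rightarrow q}$ and is included in $\sem p$, then it meets $\sem q$.
This proves the first claim.
If $X$ is connected, then one of the complementary open sets $\square\emptyset$ and $\lozenge X$ is $X$.
In both cases, $\square\lozenge X=X$.
\end{proof}

A {\em morphism} from a frame $(X,R)$ to a frame $(X',R')$ is a continuous open map $h:X\to X'$ such that $h(R(x))=R'(h(x))$ for all $x\in X$.

\begin{lemma}\label{l:morphism}
\begin{enumerate}
\item If $A$ fails, under some valuation, at a point in the image of a morphism defined on $(X,R)$, then $A$ is not valid in $(X,R)$.
\item Let $O$ be open in a frame $(X,R)$, with $R(O)\subseteq O$, and let $x\in O$. Then $A$ can be made to fail at $x$ in $(X,R)$ if and only if it can be made to fail at $x$ in the restriction of $(X,R)$ to $O$.
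\end{enumerate}
\end{lemma}
\begin{proof}
For a morphism $h$, the operation $h^{-1}$ commutes with the Boolean operations, with interior, and with $\square$ and $\lozenge$.
Hence, if a valuation is pulled back along $h$, then $A$ holds at $x$ if and only if it holds at $h(x)$.
This gives~(1).
For~(2), the inclusion of $O$ in $X$ is a morphism, and every valuation on $O$ is a pullback.
\end{proof}

\begin{lemma}\label{l:retract}
Let $(T,S)$ be a frame, $T$ a subspace of $X$, and $\rho$ a retraction of $X$ onto $T$.
Put $S^\rho(x)=S(\rho(x))$.
Then $(X,S^\rho)$ is a frame.
\end{lemma}
\begin{proof}
The values of $S^\rho$ are compact.
Its two operators send an open set $U$ to the open sets $\rho^{-1}(\square(U\cap T))$ and $\rho^{-1}(\lozenge(U\cap T))$.
If $y\in S^\rho(x)$, then $y\in T$, so $S^\rho(y)=S(y)\subseteq S(\rho(x))=S^\rho(x)$.
\end{proof}

\section{Labelled dendrites}\label{s:dendrites}

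In this section and the next, $(W,\leq,R)$ is a finite frame.
We turn its ascending sequences into a finite union of dendrites.
The construction is a labelled variant of that of Wa\.zewski's universal dendrite~\cite[Chapter~X]{Nadler}.
As in the clips of~\cite{BGT}, accessibility will preserve heights.

Let $\xi_1,\xi_2,\ldots$ enumerate the rationals in $(0,1)$.
An {\em address} is a nonempty finite or infinite sequence $\sigma=(j_0,w_0)(j_1,w_1)\cdots$ in $\N\times W$ such that $0=j_0<j_1<\cdots$ and $w_0\leq w_1\leq\cdots$.
Its {\em label} is the greatest of the $w_a$.
Its prefix ending with $(j_a,w_a)$ is written $\sigma_a$.

We work in the space $\ell^1$ with one unit vector $\mathbf e_\sigma$ for each finite address $\sigma$.
For a finite address $\sigma$ with last term $(j_b,w_b)$ and a {\em parameter} $t\in(0,1]$, put
$$\langle\sigma,t\rangle=\mathbf e_{\sigma_0}+\sum_{a<b}2^{-j_a}\xi_{j_{a+1}}\mathbf e_{\sigma_a}+2^{-j_b}t\,\mathbf e_\sigma.$$
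When $b=0$, we also allow $t=0$.
These points form the {\em arm} of $\sigma$.
For an infinite address $\sigma$, put
$$\langle\sigma\rangle=\mathbf e_{\sigma_0}+\sum_{a\in\N}2^{-j_a}\xi_{j_{a+1}}\mathbf e_{\sigma_a}.$$

Let $T$ be the set of all these points.
The nonzero coordinates of a point of $T$ are exactly the finite prefixes of its address.
So the point determines its address.
Let $\pi(x)$ be the label of the address of $x$.

For $w\in W$, let $T_w$ be the set of points whose address begins with $(0,w)$.
The corresponding coordinate is at least $1$ on $T_w$ and is $0$ elsewhere.
Thus the sets $T_w$ partition $T$ into open sets.

\begin{lemma}\label{l:isdendrite}
Each $T_w$ is a dendrite.
\end{lemma}
\begin{proof}
Let $T^j_w$ consist of the points of $T_w$ whose address contains no integer greater than $j$.
The space $T^0_w$ is a segment.
The space $T^{j+1}_w$ is obtained from $T^j_w$ by attaching finitely many segments, each by one end: the arm of $\sigma(j+1,v)$ is attached at $\langle\sigma,\xi_{j+1}\rangle$.
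Hence every $T^j_w$ is a finite tree, and so a dendrite.

Let $\pr_j$ set to $0$ the coordinates of all addresses containing an integer greater than $j$.
It maps $T_w$ continuously onto $T^j_w$, and $\|x-\pr_j(x)\|\leq2^{-j}$.
Its restriction to $T^{j+1}_w$ collapses the new segments, so it has connected fibres.

Let $(x_j)$ be a point of the inverse limit of these restrictions.
Either it is eventually constant, or the addresses of the $x_j$ grow to an infinite address.
In both cases, there is a unique $x\in T_w$ with $\pr_j(x)=x_j$ for all $j$.
Since $\|x-y\|\leq\|\pr_j(x)-\pr_j(y)\|+2^{1-j}$, the bijection $x\mapsto(\pr_j(x))_j$ is a homeomorphism.
We conclude by Lemma~\ref{l:facts}(1).
\end{proof}

\begin{lemma}\label{l:arms}
The map $\pi:T\to W$ is continuous.
If $\pi(x)\leq v$, then every neighbourhood of $x$ includes the arm of an address with label $v$.
\end{lemma}
\begin{proof}
For upward closed $U$, we have $\pi(x)\in U$ if and only if $x$ has a nonzero coordinate at some finite address with label in $U$.
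This is an open condition.

Let $x=\langle\sigma,t\rangle$ and $\pi(x)\leq v$.
For large $j$, the sequence $\sigma(j,v)$ is an address, and its arm lies within $|t-\xi_j|+2^{-j}$ of $x$.
This bound can be made arbitrarily small.
If $x$ has an infinite address, apply the case just treated to the points $\pr_j(x)$, which converge to $x$ and have labels at most $\pi(x)$.
\end{proof}

Let $x,y\in T$ have addresses $(j_a,w_a)_a$ and $(j'_a,w'_a)_a$.
We put $xSy$ if
\begin{itemize}
\item the sequences $(j_a)_a$ and $(j'_a)_a$ are equal,
\item $x$ and $y$ have the same parameter, in case these sequences are finite,
\item $w_aRw'_a$ for all $a$.
\end{itemize}

\begin{lemma}\label{l:dendriteframe}
$(T,S)$ is a frame, and $\pi(S(x))=R(\pi(x))$ for all $x\in T$.
\end{lemma}
\begin{proof}
The relation $S$ is transitive because $R$ is.

Let $x$ have address $(j_a,w_a)_a$.
The ascending sequences $(w'_a)_a$ with $w_aRw'_a$ for all $a$ form a closed subset of a product of finite discrete spaces.
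The set $S(x)$ is a continuous image of this subset, so it is compact.

Looking at the last index, or at a large index, we get $\pi(S(x))\subseteq R(\pi(x))$.
Conversely, suppose $\pi(x)Rv$.
Choose $b$ with $w_b=\pi(x)$ and put $w'_a=v$ for all indices $a\geq b$.
Downward confluence successively supplies $w'_{b-1},\ldots,w'_0$.
We obtain a point of $S(x)$ with label $v$.

Finally, we claim that for all $x,x'$ in the same $T_w$ and all $y\in S(x)$, there is $y'\in S(x')$ with $\|y-y'\|\leq\|x-x'\|$.
We may assume $x\neq x'$.
The addresses of $x$ and $x'$ then have a longest common finite prefix, say with last index $b$.
Choose $y'\in S(x')$ whose address agrees with that of $y$ up to index $b$; forward confluence successively supplies its later terms.
Let $\alpha_a$ be the coordinate of $x$ at the prefix of index $a$ of its own address, or $0$ if there is no such prefix.
Define $\alpha'_a$ in the same way for $x'$.
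The corresponding numbers for $y$ and $y'$ are again $\alpha_a$ and $\alpha'_a$.
Hence
$$\|y-y'\|\leq\sum_{a\leq b}|\alpha_a-\alpha'_a|+\sum_{a>b}(\alpha_a+\alpha'_a)=\|x-x'\|.$$
The claim gives lower semicontinuity at once.
It also gives upper semicontinuity, because an open set that includes the compact set $S(x)$ includes an $\varepsilon$-neighbourhood of it.
\end{proof}

\section{Retractions}\label{s:retractions}

By Lemmas~\ref{l:facts}(3) and~\ref{l:isdendrite}, we may regard $T_w$ as a subspace of any given thick space.
We need a retraction that does not lose the property of labels stated in Lemma~\ref{l:arms}.

\begin{lemma}\label{l:generic}
If $X$ is thick and has $T_w$ as a subspace, then there is a retraction $\rho$ of $X$ onto $T_w$ such that $\pi\circ\rho:X\to W$ is open.
\end{lemma}
\begin{proof}
Let $\mathcal R$ be the set of retractions of $X$ onto $T_w$, with the uniform distance.
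It is a complete metric space, and it is nonempty by Lemma~\ref{l:facts}(4).
Let $\mathcal B$ be a countable base of $X\setminus T_w$ consisting of connected open sets.

For $B\in\mathcal B$ and $v\in W$, let $\mathcal O_{B,v}$ be the set of those $\rho\in\mathcal R$ whose $\sigma$-coordinate is nonconstant on $B$ for some finite address $\sigma$ with label $v$.
This set is open in $\mathcal R$.
A nonconstant coordinate takes an irrational value on the connected set $B$, and a point of $T$ with irrational $\sigma$-coordinate lies on the arm of $\sigma$.
Hence $\rho\in\mathcal O_{B,v}$ implies $v\in\pi(\rho(B))$.

We claim that if $\rho\in\mathcal R$, $x\in B$ and $\pi(\rho(x))\leq v$, then $\rho\in\overline{\mathcal O_{B,v}}$.
Let $\varepsilon>0$.
Choose a closed connected neighbourhood $D$ of $\rho(x)$ in $T_w$ of diameter less than $\varepsilon$.
By Lemmas~\ref{l:facts}(2) and~\ref{l:arms}, $D$ is a dendrite and includes an arm with label $v$.
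Choose an open set $O$ with $x\in O\subseteq B$ and $\rho(\overline O)\subseteq D$.
Since $X$ has no isolated point, $O$ contains distinct points $y$ and $y'$.
By Lemma~\ref{l:facts}(4), there is a continuous map $\overline O\to D$ that agrees with $\rho$ on $\overline O\setminus O$ and sends $y$ and $y'$ to distinct points of this arm.
Extend it by $\rho$ outside $O$.
We obtain a member of $\mathcal O_{B,v}$ within $\varepsilon$ of $\rho$, which proves the claim.

The boundary of an open set is nowhere dense.
By Baire's theorem, some $\rho\in\mathcal R$ lies on the boundary of no $\mathcal O_{B,v}$.
Let $U$ be open in $X$, let $x\in U$ and let $\pi(\rho(x))\leq v$.
If $x\in T_w$, then $v\in\pi(U\cap T_w)\subseteq\pi(\rho(U))$ by Lemma~\ref{l:arms}.
Otherwise, take $B\in\mathcal B$ with $x\in B\subseteq U$.
By the claim and the choice of $\rho$, we have $\rho\in\mathcal O_{B,v}$, so again $v\in\pi(\rho(U))$.
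Thus $\pi(\rho(U))$ is upward closed.
\end{proof}

\section{Counting along paths}\label{s:counting}

We now turn to dimension $1$.
Numbers will be stored as lengths of $R$-chains, and a computation will be read along a path of the space.

In a model on a frame $(X,R)$, let $\#(x,B)\in\N\cup\{\infty\}$ be the supremum of the $n\geq0$ for which there are $y_1,\ldots,y_n\in\sem B$, not necessarily distinct, with $xRy_1R\cdots Ry_n$.
Let $\Suc(B,C)$ be the formula $\lozenge C\wedge\square(B\leftrightarrow(C\wedge\lozenge C))$.

\begin{lemma}\label{l:count}
\begin{enumerate}
\item For every $n\in\N$, the set $\{x:\#(x,B)\geq n\}$ is open.
\item $\#(\cdot,B)$ is constant on each connected subset of $\sem{\square(B\vee\neg B)}$.
\item If $x\in\sem{\square(B\rightarrow C)}$, then $\#(x,B)\leq\#(x,C)$.
\item If $x\in\sem{\Suc(B,C)}$, then $\#(x,C)=\#(x,B)+1$, where $\infty+1=\infty$.
\end{enumerate}
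\end{lemma}
\begin{proof}
Define open sets by $U_0=X$, $U_{n+1}=\lozenge(\sem B\cap U_n)$, $U'_0=\emptyset$ and $U'_{n+1}=\square(\sem{\neg B}\cup U'_n)$.
Then $U_n$ is the set in~(1).

Let $O=\sem{\square(B\vee\neg B)}$.
We have $R(O)\subseteq\sem B\cup\sem{\neg B}$ and, by transitivity, $R(O)\subseteq O$.
By induction on $n$, it follows that $O\setminus U_n=O\cap U'_n$.
So each $O\cap U_n$ is open and closed in $O$, which gives~(2).

By transitivity, all points of a chain starting from $x$ lie in $R(x)$.
This gives~(3).
In~(4), we have $\#(x,C)\geq1$.
Moreover, for $n\geq1$, there is a chain of $n$ points of $\sem{C\wedge\lozenge C}$ starting from $x$ if and only if there is a chain of $n+1$ points of $\sem C$ starting from $x$.
We conclude by~(3).
\end{proof}

Until the end of Section~\ref{s:line}, we fix a graph $X$, a number $N$ as in Lemma~\ref{l:pigeon}, a tree $\Theta$ and its machine $M_\Theta$.

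We use distinct atoms $d_1,d_2,e,m,r,c_1,\ldots,c_N$, an atom $q$ for each state $q\in Q$, and an atom $p_{q,i}$ for each $i\in(k)$ and each state $q\neq z_i$.
By convention, $p_{z_i,i}$ stands for $\bot$.
Let $G$ be the formula $\bigvee_{q\in Q}q$.

For a transition $\tau$ from $q$ to $q'$, let $\Step_\tau$ be the conjunction, over $i\in(k)$, of
$$\begin{array}{ll}
\Suc(p_{q,i},p_{q',i})&\mbox{if $\tau$ increments counter $i$,}\\
\Suc(p_{q',i},p_{q,i})&\mbox{if $\tau$ decrements counter $i$,}\\
\neg\lozenge p_{q,i}\wedge\neg\lozenge p_{q',i}&\mbox{if $\tau$ tests counter $i$,}\\
\square(p_{q,i}\leftrightarrow p_{q',i})&\mbox{otherwise.}
\end{array}$$

Let $\Phi$ be the conjunction of the following formulas:
\begin{description}
\item[$(\mathbf F1)$] $q\rightarrow\square(p_{q,i}\vee\neg p_{q,i})$, for $q\in Q$ and $i\in(k)$,
\item[$(\mathbf F2)$] $q\wedge q'\rightarrow\bigvee\{\Step_\tau:\tau$ goes from $q$ to $q'$ or from $q'$ to $q\}$, for distinct $q,q'\in Q$,
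\item[$(\mathbf F3)$] $q\rightarrow\square(d_1\rightarrow p_{q,1})\vee\square(d_2\rightarrow p_{q,2})$, for $q\in Q$,
\item[$(\mathbf F4)$] $(G\vee\lozenge d_i)\wedge\square(d_i\rightarrow e\vee\lozenge d_i)\wedge(\lozenge e\rightarrow G)$, for $i\in(2)$,
\item[$(\mathbf F5)$] $G\rightarrow c_a\vee\neg c_a$, for $a\in(N)$.
\end{description}

For $a\in(N)$, let $I_a$ be the formula
$$q_*\wedge\bigwedge_{i\in(k)}\neg\lozenge p_{q_*,i}\wedge c_a\wedge\bigwedge_{b\neq a}\neg c_b.$$
In every model, the sets $\sem{I_a}$ are pairwise disjoint.

\begin{lemma}\label{l:path}
Suppose that, in some model, a path within $\sem\Phi$ joins a point of $\sem{I_a}$ to a point of $\sem{I_b}$, where $a\neq b$.
Then $\Theta$ has an infinite branch.
\end{lemma}
\begin{proof}
The path meets the disjoint open sets $\sem{c_a}$ and $\sem{\neg c_a}$, so they do not cover it.
By $(\mathbf F5)$, it leaves $\sem G$.
Stopping at its first point outside $\sem G$, we get a continuous map $\alpha:[0,1]\to\sem\Phi$ with $\alpha(0)\in\sem{I_a}$, $\alpha([0,1))\subseteq\sem G$ and $\alpha(1)\notin\sem G$.

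The open sets $\alpha^{-1}(\sem q)$ cover $[0,1)$, and $\alpha^{-1}(\sem{q_*})$ contains $0$.
By Lebesgue's covering lemma, applied to successive compact intervals, there are $0=t_0<t_1<\cdots$ converging to $1$ and states $q_0=q_*,q_1,\ldots$ with $\alpha([t_j,t_{j+1}])\subseteq\sem{q_j}$.
By $(\mathbf F1)$ and Lemma~\ref{l:count}(2), $\#(\cdot,p_{q_j,i})$ has a constant value $v_{j,i}$ on $\alpha([t_j,t_{j+1}])$.
Put $\gamma_j=(q_j,v_{j,1},\ldots,v_{j,k})$.

Since $\alpha(0)\in\sem{I_a}$, we have $\gamma_0=\gamma_*$.
Suppose that the values in $\gamma_j$ are finite.
If $q_j=q_{j+1}$, then $\gamma_{j+1}=\gamma_j$.
Otherwise, by $(\mathbf F2)$, $\Step_\tau$ holds at $\alpha(t_{j+1})$ for a transition $\tau$ between these two states.
By Lemma~\ref{l:count}(3,4), the values in $\gamma_{j+1}$ are finite, and $\gamma_j\vdash\gamma_{j+1}$ or $\gamma_{j+1}\vdash\gamma_j$.

Since $\alpha(1)\notin\sem G$, formula $(\mathbf F4)$ shows that $R(\alpha(1))$ misses $\sem e$ and meets $\sem{d_i}$, and that each of its points in $\sem{d_i}$ has a successor in $\sem{d_i}$.
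By transitivity, $\#(\alpha(1),d_i)=\infty$ for both $i\in(2)$.
Let $n\in\N$.
By Lemma~\ref{l:count}(1), for all large $j$, both numbers $\#(\alpha(t_j),d_i)$ are at least $n$.
By $(\mathbf F3)$ and Lemma~\ref{l:count}(3), $\mu(\gamma_j)\geq n$ for these $j$.
Thus $(\gamma_j)$ is a divergent walk, and Lemma~\ref{l:walkbranch} applies.
\end{proof}

\section{Forcing a path}\label{s:forcing}

Let $H$ be the formula $\square(m\vee\neg m)\wedge\lozenge m\wedge\neg\lozenge r\wedge\square(m\wedge\neg r\rightarrow\Phi)$, and let $\Psi_\Theta$ be the formula
$$H\rightarrow\bigvee_{a\in(N)}\neg\square(m\rightarrow I_a).$$

The next proof uses the fact that, in dimension $1$, a connected set with two points has interior points.
The same fact underlies the known incompleteness results for logics of one continuous function on $\R$~\cite{BDF,BDFK,KM,Slavnov}.

\begin{lemma}\label{l:forcing}
If $\Psi_\Theta\notin\Log(X)$, then $\Theta$ has an infinite branch.
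\end{lemma}
\begin{proof}
There are a model on a frame $(X,R)$ and a point $x\in\sem H$ lying in the closure of each $\sem{\square(m\rightarrow I_a)}$.
Let $K\subseteq\sem H$ be a compact connected neighbourhood of $x$.
For each $a\in(N)$, choose $y_a\in K\cap\sem{\square(m\rightarrow I_a)}$.

The set $R(K)$ is compact.\footnote{Given an open cover of $R(K)$, each $R(y)$ with $y\in K$ lies in a union $U_y$ of finitely many members of the cover, and finitely many of the open sets $\square U_y$ cover $K$.}
Hence $L=R(K)\cap\sem m=R(K)\setminus\sem{\neg m}$ is compact, and it is nonempty because $\lozenge m$ holds at $x$.
Let $C$ be a connected component of $L$.

We claim that $C$ meets $R(y)$ for every $y\in K$.
Suppose that it misses $R(y)$.
In a compact Hausdorff space, a component is the intersection of the clopen sets including it.
Since $R(y)\cap L$ is compact, $L$ is the disjoint union of compact sets $L_0\supseteq C$ and $L_1\supseteq R(y)\cap L$.
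For $y'\in K$, the set $R(y')$ misses $L_0$ if and only if $y'\in\square(X\setminus L_0)$, and it meets $L_0$ if and only if $y'\in\lozenge(\sem m\setminus L_1)$.
Both conditions are open.
The first is satisfied by $y$, and the second is satisfied by some point of $K$ because $L_0\neq\emptyset$.
This contradicts the connectedness of $K$.

Choose $u_a\in C\cap R(y_a)$ for each $a$.
Then $u_a\in\sem{I_a}$, so these $N$ points are distinct.
By Lemma~\ref{l:pigeon}, two of them, $u_a$ and $u_b$, are the ends of an interval $J=(u_a,u_b)\subseteq C$ that is open in $X$.
Since $J\subseteq R(K)$ and $K\subseteq\sem H$, the set $J$ misses $\sem r$ and is included in $\sem{m\wedge\neg r\rightarrow\Phi}$.
Being open, $J$ is included in $\sem{\neg r}$.
Since also $J\subseteq\sem m$, we get $J\subseteq\sem\Phi$.
Finally, $J$ meets the open neighbourhoods $\sem{I_a}$ and $\sem{I_b}$ of its ends.
We conclude by Lemma~\ref{l:path}.
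\end{proof}

\section{A frame on the line}\label{s:line}

In this section, we assume that $\Theta$ has an infinite branch and we refute $\Psi_\Theta$.
Let $(\gamma_j)_{j\in\N}$ be the walk given by Lemma~\ref{l:branchwalk}.

We first lay out copies of this walk in $(0,1)$, accumulating at $0$.
For $l\geq1$, let $Y_l=(\frac1{2l+1},\frac1{2l})$ and let $\eta_l:\R\to Y_l$ be a homeomorphism.
Put $Y=\bigcup_lY_l$.
For $j\in\Z$, the {\em cell} $Z_{l,j}$ is the open interval $\eta_l((j-\frac23,j+\frac23))$.
Its state, counter values and weight are those of $\gamma_{|j|}$.
The cells cover $Y$.
Two distinct cells meet only if they are of the form $Z_{l,j}$ and $Z_{l,j+1}$.
In that case, their configurations are related by a transition, so their states differ.

Let $i\in(k)$.
An {\em $i$-epoch} is a set $E=Z_{l,j}\cup Z_{l,j+1}\cup\cdots\cup Z_{l,j'}$ formed by a maximal sequence of consecutive cells whose state is not $z_i$.
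Such sequences are finite, because $z_i$ occurs infinitely often in the walk.
The open interval $E^+=\eta_l((j-1,j'+1))\subseteq Y$ includes $\overline E$ and misses all other $i$-epochs.

There are countably many $i$-epochs.
So we can assign to them pairwise distinct integers $\kappa_i(E)\geq1$ such that $\kappa_i(E)$ bounds the values of counter $i$ in the cells forming $E$.
For $n\geq1$, choose a continuous function $\theta_{i,n}:[0,1]\to[-1,1]$ as follows.
If $n=\kappa_i(E)$, then $\theta_{i,n}$ equals $-1$ on $E$ and $1$ outside $E^+$.
If $n$ is not of this form, then $\theta_{i,n}$ is constantly $1$.

Define $g_i:[-1,1]\to[-1,1]$ by
$$g_i(y)=\left\{\begin{array}{ll}
y&\mbox{if }y\leq0,\\
\theta_{i,n}(s)\,y/4&\mbox{if }y=4^{-n}(1+s)\mbox{ with }n\geq1\mbox{ and }s\in[0,1],\\
y/4&\mbox{otherwise.}
\end{array}\right.$$
Since $\theta_{i,n}(0)=\theta_{i,n}(1)=1$ and $|g_i(y)|\leq y/4$ for $y>0$, the function $g_i$ is continuous.
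If $g_i^n(y)\leq0$, then all later iterates of $y$ are equal to $g_i^n(y)$.
Otherwise, this iterate and all later ones have absolute value at most $4^{-n}$.
Hence the iterates of $g_i$ converge uniformly to a function with values in $[-1,0]$.

Counter $i$ will be stored in the interval $X_i=[4i-1,4i+1]$.
For $n\geq1$ and $s\in[0,1]$, put $\lambda_{i,n}(s)=4i+4^{-n}(1+s)$.
Choose a continuous even function $f_i:\R\to X_i$ such that
\begin{itemize}
\item $f_i(s)=\lambda_{i,1}(s)$ for $s\in[0,1]$,
\item $f_i(4i+y)=4i+g_i(y)$ for $y\in[-1,1]$,
\item $f_i$ has the value $4i-1$ at $2$ and on every $X_{i'}$ with $i'\in(k)\setminus\{i\}$.
\end{itemize}
Its iterates $f_i^n$ converge uniformly to a function $f_i^\infty$ whose values are fixed by $f_i$.
Put $\Omega=\{2\}\cup\{4i-1:i\in(k)\}$ and
$$R(y)=\Omega\cup\{\min(|y|,2)\}\cup\{f_i^n(y):i\in(k),\ 1\leq n\leq\infty\}.$$

\begin{lemma}\label{l:lineframe}
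$(\R,R)$ is a frame, and $R(\R)\subseteq[0,4k+1]$.
\end{lemma}
\begin{proof}
By uniform convergence, $(y,n)\mapsto f_i^n(y)$ is continuous on the product of $\R$ and the compact space $\{1,2,\ldots,\infty\}$.
Hence $R(y)=F(\{y\}\times P)$ for some compact space $P$ and some continuous $F:\R\times P\to[0,4k+1]$.
Such a relation has compact values, is lower semicontinuous, and is upper semicontinuous by the tube lemma.

Let $z\in R(y)$.
If $z\in\Omega$, then $R(z)=\Omega$.
If $z=|y|$, then $R(z)=R(y)$, because the $f_i$ are even.
If $z=f_i^n(y)$, then $z\in X_i$, so $R(z)=\Omega\cup\{f_i^{n'}(z):1\leq n'\leq\infty\}$.
In each case, $R(z)\subseteq R(y)$.
\end{proof}

By the choice of the functions $\theta_{i,n}$, the following hold for $s\in(0,1)$.
\begin{description}
\item[$(\mathbf a)$] If $s\notin Y$, then $f_i^n(s)=\lambda_{i,n}(s)$ for all finite $n\geq1$, and $f_i^\infty(s)=4i$.
\item[$(\mathbf b)$] If $s$ lies in an $i$-epoch $E$, then $f_i^n(s)=\lambda_{i,n}(s)$ for $1\leq n\leq\kappa_i(E)$, and $f_i^n(s)<4i$ for $\kappa_i(E)<n\leq\infty$.
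\end{description}

For $n\geq1$, let $D_n$ be obtained from $(0,1)$ by removing the closures of all cells of weight less than $n$.
Each $Y_l$ contains only finitely many such cells.
Hence $D_n$ is open, and it includes $(0,1)\setminus Y$.
We define a valuation as follows:
\begin{itemize}
\item $\sem m=(-1,1)$ and $\sem r=(-1,0)$,
\item $\sem{c_a}$ is the union of the $Y_l$ with $l\equiv a\pmod N$,
\item $\sem q$ is the union of the cells with state $q$,
\item $\sem{p_{q,i}}$ is the union of the sets $\lambda_{i,n}(Z)$, where $n\geq1$ and $Z$ is a cell with state $q$ in which counter $i$ has value at least $n$,\footnote{For $q=z_i$, this union is empty, in agreement with our convention.}
\item $\sem{d_i}=\bigcup_{n\geq1}\lambda_{i,n}(D_n)$ and $\sem e=\bigcup_{i\in(2),\,n\geq1}\lambda_{i,n}(Y)$.
\end{itemize}

\begin{lemma}\label{l:phi}
We have $(0,1)\subseteq\sem\Phi$.
Moreover, $Z_{l,0}\subseteq\sem{I_a}$ whenever $l\equiv a\pmod N$.
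\end{lemma}
\begin{proof}
Let $U$ be an open set included both in an $i$-epoch $E$ and in a cell with state $q$ in which counter $i$ has value $v$.
Then $v\leq\kappa_i(E)$, since either this cell is one of those forming $E$, or $q=z_i$ and $v=0$.
By $(\mathbf b)$, $R(U)$ is included in the open set
$$O=(\R\setminus[4i,4i+1])\cup\bigcup_{1\leq n\leq\kappa_i(E)}\lambda_{i,n}(U).$$
The first part of $O$ misses $\sem{p_{q,i}}$ and, when $i\in(2)$, it misses $\sem{d_i}$.
At a point of $\lambda_{i,n}(U)$ with $n\leq\kappa_i(E)$:
\begin{itemize}
\item[(i)] $p_{q,i}$ holds if and only if $n\leq v$, because no other cell with state $q$ meets $U$;
\item[(ii)] $p_{q,i}\wedge\lozenge p_{q,i}$ holds if and only if $n\leq v-1$, by (i) and $(\mathbf b)$;
\item[(iii)] if $i\in(2)$ and $d_i$ holds, then $n$ is at most the weight of the cell.
\end{itemize}

Since $(0,1)$ is open, it suffices to check the implications in $\Phi$ pointwise on $(0,1)$.

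About $(\mathbf F1)$, the case $q=z_i$ is trivial.
Otherwise, take for $U$ a cell with state $q$.
By (i), each of the open sets making up $O$ is included in $\sem{p_{q,i}}$ or disjoint from it.
Hence $O\subseteq\sem{p_{q,i}\vee\neg p_{q,i}}$.

About $(\mathbf F2)$, a point of $\sem{q\wedge q'}$ lies in the intersection $U$ of two consecutive cells with states $q$ and $q'$.
Let $\tau$ be the transition relating their configurations, and let $i\in(k)$.
Since $q$ and $q'$ are not both $z_i$, the set $U$ lies in an $i$-epoch.
So (i) and (ii) apply to both cells, with the same $O$.
If $\tau$ tests counter $i$, then both values are $0$, and $R(U)$ misses $\sem{p_{q,i}}$ and $\sem{p_{q',i}}$.
Otherwise, the equivalence in the $i$-th conjunct of $\Step_\tau$ holds throughout $O$.
If $\tau$ changes counter $i$, then $\lambda_{i,1}(s)$ witnesses the leading $\lozenge$-formula of that conjunct at $s\in U$.
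Thus $U\subseteq\sem{\Step_\tau}$.

About $(\mathbf F3)$, take for $U$ a cell with state $q$.
Choose $i\in(2)$ such that $q\neq z_i$ and the value of counter $i$ is the weight of $U$.
This is possible because $z_1\neq z_2$ and counter $i$ is $0$ in state $z_i$.
By (i) and (iii), $O\subseteq\sem{d_i\rightarrow p_{q,i}}$.

About $(\mathbf F4)$, notice that $\sem G=Y$.
Let $s\in(0,1)\setminus Y$.
By $(\mathbf a)$, $R(s)$ misses $\sem e$, and $\lambda_{i,1}(s),\lambda_{i,2}(s),\ldots$ is an $R$-chain in $\sem{d_i}\cap R(s)$.
Every point of $\sem{d_i}$ lies on such a chain or in $\sem e$.
This gives the three conjuncts.

Formula $(\mathbf F5)$ holds because each $Y_l$ is included in $\sem{c_a}$ or disjoint from it.
The last claim follows from this fact and from (i), applied with $U=Z_{l,0}$, $q=q_*$ and $v=0$.
\end{proof}

\begin{lemma}\label{l:refute}
If $\Theta$ has an infinite branch, then $\Psi_\Theta\notin\Log(X)$.
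\end{lemma}
\begin{proof}
Consider the above model on $(\R,R)$.
For $|y|<1$, the set $R(y)$ consists of $|y|$ and of points of $[2,\infty)$.
So $\square(m\vee\neg m)\wedge\lozenge m$ holds at $0$.
Moreover, $\sem{\lozenge r}=\emptyset$ and, by Lemma~\ref{l:phi}, $\sem{m\wedge\neg r}=(0,1)\subseteq\sem\Phi$.
Hence $0\in\sem H$.
If $l\equiv a\pmod N$ and $y\in Z_{l,0}$, then $R(y)\subseteq\sem{I_a}\cup\sem{\neg m}\subseteq\sem{m\rightarrow I_a}$.
For each $a$, such points $y$ accumulate at $0$.
Thus $\Psi_\Theta$ fails at $0$.

Identify an edge of $X$ with $\R$.
By Lemma~\ref{l:lineframe}, $R$ restricts to a frame on the interval $[-1,4k+2]$.
By Tietze's theorem, $X$ retracts onto this interval, so Lemma~\ref{l:retract} gives a frame on $X$.
This frame agrees with $(\R,R)$ on $(-1,4k+2)$, which is open in both spaces and closed under $R$.
We conclude by Lemma~\ref{l:morphism}(2).
\end{proof}

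\section{An upper bound}\label{s:upper}

\begin{lemma}\label{l:upper}
For every graph $X$, the set $\Log(X)$ is $\Pi^1_1$.
\end{lemma}
\begin{proof}
We may assume that $X\subseteq\R^n$ is either $\R$ or a finite union of segments with rational ends.
Then $X_\Q=X\cap\Q^n$ is dense in $X$.
Let $\mathcal B$ be the countable base formed by the finite unions of intersections of $X$ with bounded rational open boxes.
Its members have compact closures.
First-order statements about finitely many of them, their closures and their distances to rational points are decidable, as statements about the ordered field of reals.

A {\em name} of an open set $U$ is a subset of $\mathcal B$ with union $U$.
For $O\in\mathcal B$, we have $\overline O\subseteq U$ if and only if finitely many members of the name cover $\overline O$.
Moreover, $U\subseteq U'$ if and only if $\overline O\subseteq U$ implies $\overline O\subseteq U'$ for all $O\in\mathcal B$.
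Hence inclusion and equality of open sets are arithmetical in their names.
Names of $U\cap U'$, of $U\cup U'$ and of the Heyting implication $\bigcup\{O\in\mathcal B:O\cap U\subseteq U'\}$ are then arithmetically definable from names of $U$ and $U'$.

The empty relation, for which $\square U=X$ and $\lozenge U=\emptyset$, is given a special code.
By Lemma~\ref{l:sound}, the other continuous relations have nonempty values.
They are exactly the continuous maps from $X$ to the space of its nonempty compact subsets, which is complete under the Hausdorff distance.
A {\em code} of such a relation $R$ assigns to each $t\in X_\Q$ and $j\in\N$ a nonempty finite set $K_{t,j}\subseteq X_\Q$ at distance at most $2^{-j}$ from $R(t)$.
A family $(K_{t,j})$ is a code if and only if $K_{t,j}$ and $K_{t,j'}$ are always within $2^{-j}+2^{-j'}$ of each other and $t\mapsto\lim_jK_{t,j}$ is uniformly continuous on each bounded subset of $X_\Q$.
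This condition is arithmetical.

Let $U$ be open.
Consider the set of those $O\in\mathcal B$ for which some $O'\in\mathcal B$ satisfies $\overline{O'}\subseteq U$ and $R(t)\subseteq\overline{O'}$ for all $t\in O\cap X_\Q$.
The condition $R(t)\subseteq\overline{O'}$ is closed in $t$, so each such $O$ is included in $\square U$.
Conversely, if $x\in\square U$, then by compactness $R(x)\subseteq O'\subseteq\overline{O'}\subseteq U$ for some $O'\in\mathcal B$, and any $O\in\mathcal B$ with $x\in O\subseteq\square O'$ qualifies.
We have thus defined a name of $\square U$.
In the same way, the condition $R(t)\cap\overline{O'}\neq\emptyset$ yields a name of $\lozenge U$.
These two conditions say that, for all $j$, every point (respectively, some point) of $K_{t,j}$ is within $2^{-j}$ of $\overline{O'}$.
So both names are arithmetical in the code of $R$ and the name of $U$.

Since its values are closed, $R$ is transitive if and only if $\lozenge\lozenge O\subseteq\lozenge O$ for all $O\in\mathcal B$.
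This is again arithmetical.

Finally, $A\notin\Log(X)$ if and only if there exist a code of a transitive relation and names of open sets, one for each subformula of $A$, which obey the semantic clauses and give $A$ a value other than $X$.
This is a $\Sigma^1_1$ condition on $A$.
\end{proof}

\section{Completeness and complexity}\label{s:results}

We can now answer the question of the introduction.

\begin{proposition}[Completeness for Open Sets]\label{p:open}
Let $n\geq2$.
A formula belongs to $\LIK4$ if and only if it belongs to $\Log(X)$ for every nonempty open $X\subseteq\R^n$.
\end{proposition}
\begin{proof}
One direction is Lemma~\ref{l:sound}.
Suppose $A\notin\LIK4$.
By Lemma~\ref{l:fmp}, $A$ fails in a model on a finite frame $(W,\leq,R)$.
Let $X$ be the union of pairwise disjoint open balls $X_w\subseteq\R^n$, for $w\in W$.
Each $X_w$ is thick.
Embed $T_w$ in $X_w$ and choose a retraction as in Lemma~\ref{l:generic}.
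Together, these form a retraction $\rho$ of $X$ onto $T$ such that $\pi\circ\rho$ is open.
By Lemmas~\ref{l:retract}, \ref{l:arms} and~\ref{l:dendriteframe}, $(X,S^\rho)$ is a frame and $\pi\circ\rho$ is a morphism onto the finite frame.
By Lemma~\ref{l:morphism}(1), $A\notin\Log(X)$.
\end{proof}

\begin{proposition}[Completeness and Decidability]\label{p:thick}
Let $X$ be a thick space, for instance a Euclidean space or a connected compact polyhedron of dimension at least $2$.
For every formula $A$, these conditions are equivalent:
\begin{enumerate}
\item $\square\lozenge\top\rightarrow A\in\LIK4$,
\item $A\in\LIK4+\square\lozenge\top$,
\item $A\in\Log(X)$.
\end{enumerate}
In particular, $\Log(X)$ is decidable.
\end{proposition}
\begin{proof}
$\mathbf{(1){\Rightarrow}(2)}$ By modus ponens.

$\mathbf{(2){\Rightarrow}(3)}$ By Lemma~\ref{l:sound}.

$\mathbf{(3){\Rightarrow}(1)}$ Suppose that (1) is false.
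By Lemma~\ref{l:fmp}, there are a model on a finite frame $(W,\leq,R)$ and a point $s\in\sem{\square\lozenge\top}\setminus\sem A$.
We first arrange that some $w\leq s$ satisfies $R(w)\subseteq\{w\}$.

If $R(s)=\emptyset$, take $w=s$.
Otherwise, restrict the frame to $\sem{\lozenge\top\wedge\square\lozenge\top}$.
This open set contains $s$ and is closed under $R$, and each of its points has a successor.
Add a new least element $w$ with $R(w)=\{w\}$.
The resulting relation is transitive.
It is downward confluent because $w$ is least, and forward confluent because, in addition, every point has a successor.
By Lemma~\ref{l:morphism}(2), $A$ still fails at $s$ under some valuation.

Build $(T,S)$ from this frame.
Since $R(w)\subseteq\{w\}$, we have $S(T_w)\subseteq T_w$, so $S$ restricts to a frame on $T_w$.
Embed $T_w$ in $X$ and take $\rho$ as in Lemma~\ref{l:generic}.
As before, $(X,S^\rho)$ is a frame and $\pi\circ\rho$ is a morphism.
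Its image is open and contains $w$, so it contains $s$.
By Lemma~\ref{l:morphism}(1), $A\notin\Log(X)$.

Decidability follows from condition~(1) and Lemma~\ref{l:fmp}.
\end{proof}

The closest earlier completeness theorems that we know concern a single continuous function on the plane.
Fern\'andez-Duque~\cite{FD} treats the classical language with ``interior'' and ``next''.
Boudou, Di\'eguez and Fern\'andez-Duque~\cite{BDF} treat the intuitionistic language with ``next'' and ``eventually''.
The orbit relation of a continuous function need not be compact-valued or upper semicontinuous, so these theorems do not provide frames in our sense.

\begin{proposition}[Dimension One]\label{p:graph}
Let $X$ be $\R$ or a connected compact polyhedron of dimension $1$.
Then $\Log(X)$ is $\Pi^1_1$-complete.
In particular, it is not recursively axiomatizable.
\end{proposition}
\begin{proof}
The upper bound is Lemma~\ref{l:upper}.
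By Kleene's normal form~\cite[Chapter~16]{Rogers}, for every $\Pi^1_1$ set $P\subseteq\N$ there is a uniformly computable sequence of nonempty trees $\Theta_n$ such that $n\in P$ if and only if $\Theta_n$ has no infinite branch.
By Lemmas~\ref{l:forcing} and~\ref{l:refute}, this holds if and only if $\Psi_{\Theta_n}\in\Log(X)$.
The formula $\Psi_{\Theta_n}$ is computable from $n$.
\end{proof}

Konev, Kontchakov, Wolter and Zakharyaschev~\cite{KKWZ} have proved that various dynamic topological logics of homeomorphisms are not recursively enumerable.
Their language has classical negation, ``next'' and ``henceforth''.
Proposition~\ref{p:graph} is obtained with the connectives of $\LIK4$ alone, and by Proposition~\ref{p:thick} it has no analogue in any higher dimension.

\end{document}
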